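\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Short Proof of Exponentially Fast Distributed Inference under Sparse Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a network of agents that must identify an unknown state from private signals while exchanging few messages. Mitra, Richards, Bagchi, and Sundaram proved that an event-triggered min-rule does so exponentially fast almost surely, even if the gaps between communication rounds grow geometrically. We give a short, self-contained proof of their theorem, with the same hypotheses and the same rate. The proof follows a path in the network backward in time. This produces one deterministic inequality that bounds the belief of any agent by an earlier Bayesian belief of any other agent, and the strong law of large numbers does the rest. We also show that this inequality loses nothing on the exponential scale, and so obtain the exact learning rate. Finally, we give a short proof of the companion result for quantized messages.
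\end{abstract}

\section{Introduction}
In a network of battery-powered sensors, sending a message often costs much more than taking a measurement. Yet the sensors cannot remain silent if each of them sees only part of the picture. Distributed inference is a basic model of this situation. Each agent observes a sequence of private signals whose law depends on a common unknown state, and all agents must single out that state from a finite list of candidates. Known solutions combine the beliefs of neighbors by arithmetic averaging \cite{jad}, by geometric averaging \cite{shahin,nedic,lalitha}, or by taking minima \cite{acc,minrule}.

Mitra, Richards, Bagchi, and Sundaram \cite{source} designed a min-rule in which agents may speak only at increasingly rare times, and even then only about beliefs that have dropped enough. Their main theorem states that each false hypothesis is still rejected exponentially fast, at a rate that is discounted by at most a fixed factor per hop from an informative agent. Their proof carries an asymptotic estimate forward through the trigger and the schedule, and starts afresh at every hop. \textit{Can the network be handled by one deterministic inequality, before any limit is taken?} We show that it can.

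\subsection{Contributions}
Our main contribution is a simpler proof of \cite[Theorem 1]{source}, restated here as Theorem \ref{thm:main}. Let $\sigma(t)$ be the last time before $t$ at which communication is allowed. An agent's belief at time $t$ is at most a sub-exponential factor times a neighbor's belief at time $\sigma(t)$, whether or not a message was sent. Composing this bound $d$ times leads to an informative agent at time $\sigma^d(t)$. It then remains to compare $\sigma^d(t)$ with $t$. The whole argument is in Appendix \ref{app:main}, and the only theorem it invokes is the strong law of large numbers.

Two further results follow, neither of which is needed for Theorem \ref{thm:main}. Theorem \ref{thm:exact} shows that our bound is exact on the exponential scale for every schedule. For gaps that grow like $p^k$, the true discount per hop is $1/p$, whereas \cite{source} guarantees $1/p^2$. Theorem \ref{thm:quant} recovers the one-bit learning guarantee \cite[Theorem 3]{source}, together with its extension to periodic communication.

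\subsection{Related Work}
The only earlier proof of Theorem \ref{thm:main} that we know is the one by its authors \cite[Appendix A]{source}, which relies on \cite[Lemmas 2 and 3]{minrule}. We reuse three observations from that line of work, and prove each of them. That a min-rule keeps beliefs on the true state away from zero goes back to \cite{acc,minrule}. That an agent's running minimum lies below both messages stored on an edge is used in the case analysis of \cite[Lemma 2]{source}. The same lemma also compares the schedule with an integral. What differs here is the backward argument that joins these facts; Section \ref{sec:results} lists the steps it makes unnecessary.

For a time-triggered min-rule with gaps $p^k$, the paper \cite{timetrig} proves a lower bound on the rate with discount $p^{-(d+1)}$ at distance $d$, again by a forward induction with a limit at each hop. The rates in \cite{minrule,timetrig,source} are stated as lower bounds. Our matching upper bound borrows a familiar idea from the analysis of flooding algorithms \cite{lynch}: information travels at most one hop per round.

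Other approaches analyze different algorithms. Binary messages are used in \cite{finite} to learn in finite time, and compressed beliefs are studied in \cite{toghani}. The recent framework of \cite{oukaci} covers a large class of aggregation rules, but requires them to be smooth, which excludes the minimum.

\section{Model and Problem Formulation}
We use the setting and notation of \cite{source}.

\textbf{Network Model:} The agents $\mathcal{V}=\{1,\ldots,n\}$ are the vertices of an undirected graph $\mathcal{G}$. We write $\mathcal{N}_i$ for the set of neighbors of $i$, and $d(i,j)$ for graph distance.

\textbf{Observation Model:} The true state $\theta^\star$ is a fixed element of a finite set $\Theta$. At times $t=1,2,\ldots$, agent $i$ sees a signal $s_{i,t}$ from a finite set. These signals are i.i.d.\ over time with law $l_i(\cdot|\theta^\star)$. Agent $i$ knows the likelihoods $l_i(\cdot|\theta)$, $\theta\in\Theta$, all of which are strictly positive. Independence across agents will not be needed. The relative entropy between two hypotheses at agent $i$ is
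\[
K_i(\theta',\theta)=\sum_{w}l_i(w|\theta')\log\frac{l_i(w|\theta')}{l_i(w|\theta)}.
\]
It is non-negative, and is zero only if the two laws coincide.

\begin{definition}(\textbf{Source agents})
The sources for a pair of hypotheses form the set $\mathcal{S}(\theta',\theta)=\{v\in\mathcal{V}:K_v(\theta',\theta)>0\}$.
\end{definition}

\begin{assumption}(\textbf{Global Identifiability})
\label{assump:id}
Any two distinct hypotheses have at least one source.
\end{assumption}

\section{The Event-Triggered Learning Rule}
\label{sec:rule}
This section recalls \cite[Algorithm 1]{source}.

$\bullet$ \textbf{Belief-Update Strategy:} Agent $i$ holds a local belief $\pi_{i,t}$, an actual belief $\mu_{i,t}$, and a running minimum $\bar\mu_{i,t}$. Initially, $\pi_{i,0}$ and $\mu_{i,0}=\bar\mu_{i,0}$ are arbitrary strictly positive probability vectors on $\Theta$. For $t\geq1$,
\begin{align}
\pi_{i,t}(\theta)&=\frac{l_i(s_{i,t}|\theta)\pi_{i,t-1}(\theta)}{\sum_{\theta'}l_i(s_{i,t}|\theta')\pi_{i,t-1}(\theta')},\label{eq:bayes}\\
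\mu_{i,t}(\theta)&=\frac{\min\{\bar\mu_{i,t-1}(\theta),\pi_{i,t}(\theta)\}}{Z_{i,t}},\label{eq:update}\\
\bar\mu_{i,t}(\theta)&=\min\Big\{\bar\mu_{i,t-1}(\theta),\min_{j\in\{i\}\cup\mathcal{N}_{i,t}(\theta)}\mu_{j,t}(\theta)\Big\}.\label{eq:bar}
\end{align}
Here $Z_{i,t}$ is the sum over $\theta$ of the numerators in \eqref{eq:update}, and $\mathcal{N}_{i,t}(\theta)$ consists of the neighbors $j$ that send $\mu_{j,t}(\theta)$ to $i$ at time $t$. All beliefs remain strictly positive.

$\bullet$ \textbf{Communication Strategy:} Messages are allowed only at the monitoring times $\mathbb{I}=\{t_1,t_2,\ldots\}$, where $t_1=1$ and $t_{k+1}=t_k+g(k)$. The function $g:[1,\infty)\to[1,\infty)$ is continuous, non-decreasing, and integer-valued on the integers. At time $t_1$, every belief is sent across every edge in both directions. At a later time $t\in\mathbb{I}$, agent $j$ sends $\mu_{j,t}(\theta)$ to its neighbor $i$ exactly when
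\begin{equation}
\mu_{j,t}(\theta)<\gamma(t)\min\{\hat\mu_{ji,t}(\theta),\hat\mu_{ij,t}(\theta)\}.
\label{eq:event}
\end{equation}
In this condition, $\hat\mu_{ji,t}(\theta)$ is the last belief on $\theta$ that $j$ sent to $i$ before time $t$, and the threshold $\gamma:\mathbb{N}\to(0,1]$ is non-increasing.

$\bullet$ \textbf{Intuition:} A neighbor stays silent at a monitoring time only if the receiver already holds a number nearly as small as the one withheld. The real cost of sparse communication is therefore delay. To measure it, define
\[
\sigma(t)=t_k\quad\text{for }t_k<t\leq t_{k+1},
\]
and $\sigma(0)=\sigma(1)=0$. Let $\sigma^d$ be the $d$-th iterate of $\sigma$, with $\sigma^0(t)=t$. Then $\sigma^d(t)$ is the date of the freshest information that can cross $d$ edges in time for the update \eqref{eq:update} at $t$. For each fixed $d$, it is non-decreasing in $t$, is at most $t$, and tends to infinity with $t$.

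\section{Theoretical Guarantees for the Event-Triggered Rule}
\label{sec:results}
Put $G(z)=\int_1^z g(x)\,dx$, an increasing bijection from $[1,\infty)$ onto $[0,\infty)$. The following is \cite[Theorem 1]{source}; we prove it in Appendix \ref{app:main}.

\begin{theorem}
\label{thm:main}
Let $\mathcal{G}$ be connected, let Assumption \ref{assump:id} hold, and let\footnote{The numerator in \eqref{eq:alpha} increases with $t$, so it makes no difference whether this limit is taken over the integers or the reals.}
\begin{align}
\lim_{t\to\infty}\frac{G(G^{-1}(t)-2)}{t}&=\alpha\in(0,1],\label{eq:alpha}\\
\lim_{t\to\infty}\frac{\log(1/\gamma(t))}{t}&=0.\label{eq:gamma}
\end{align}
Under the rule of Section \ref{sec:rule}, every agent $i$ almost surely has the following two properties.
\begin{itemize}
\item \textbf{(Consistency)}: $\mu_{i,t}(\theta^\star)\to1$.
\item \textbf{(Exponential Rejection)}: For every $\theta\neq\theta^\star$,
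\begin{equation}
\liminf_{t\to\infty}-\frac{\log\mu_{i,t}(\theta)}{t}\geq\max_{v\in\mathcal{S}(\theta^\star,\theta)}\alpha^{d(v,i)}K_v(\theta^\star,\theta).
\label{eq:rate}
\end{equation}
\end{itemize}
\end{theorem}

How far is \eqref{eq:rate} from the true rate? The next two results, proved in Appendix \ref{app:exact}, settle this.

\begin{theorem}
\label{thm:exact}
Let $\mathcal{G}$ be connected, let \eqref{eq:gamma} hold, and let the monitoring times be any integers $1=t_1<t_2<\cdots$. Almost surely, for every agent $i$ and every $\theta\neq\theta^\star$,
\begin{equation}
-\log\mu_{i,t}(\theta)=\max_{v\in\mathcal{V}}K_v(\theta^\star,\theta)\,\sigma^{d(v,i)}(t)+o(t).
\label{eq:exact}
\end{equation}
\end{theorem}

\begin{corollary}
\label{cor:exact}
If in addition $t_k/t_{k+1}\to\beta\in(0,1]$, then almost surely
\[
\liminf_{t\to\infty}-\frac{\log\mu_{i,t}(\theta)}{t}=\max_{v\in\mathcal{V}}\beta^{d(v,i)}K_v(\theta^\star,\theta).
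\]
\end{corollary}

We comment on the proof and on the rate.

$\bullet$ \textbf{What the proof removes:} The argument in \cite{source} fixes a tolerance $\epsilon$ and a sample-dependent starting round $t_q$, after which the source obeys an exponential bound. It carries this bound through three trigger cases. It then brackets the later rounds between two envelopes, introduces two indices that count rounds between $t_q$ and $t$, and solves for one of them by inverting $G$ and rounding. Letting $t\to\infty$ and $\epsilon\to0$ completes one hop, and the construction is repeated for the next.

Going backward from $t$, one visits only the last $d$ rounds, so there is nothing to count. The tolerance, the starting round, the envelopes, the indices, and the inversion all disappear. The trigger is used once, in an inequality that involves no rates. The hypothesis \eqref{eq:alpha} is used once, to bound $t_k/t_{k+1}$.

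$\bullet$ \textbf{The exact price of sparse communication:} If $g(x)=x^p$, then $\beta=1$, and the rate equals $\max_vK_v(\theta^\star,\theta)$. If $g(x)=p^x$ for an integer $p\geq2$, then $t_k=(p^k-1)/(p-1)$, so $\beta=1/p$ while $\alpha=1/p^2$. The factor $p^{-2d(v,i)}$ in \cite[Corollary 1]{source} can thus be replaced by $p^{-d(v,i)}$, and the resulting bound is an equality.

\section{Learning under Quantized Communication}
\label{sec:quant}
We next recall the quantized rule of \cite[Section VII]{source}. The monitoring times are $t_k=1+(k-1)\tau$ for an integer $\tau\geq1$, and a message about $\theta$ has $B(\theta)\geq1$ bits. Agent $j$ keeps a number $q_{j,t}(\theta)$, known to its neighbors, with $q_{j,0}(\theta)=1$. If $t\in\mathbb{I}$ and $\mu_{j,t}(\theta)<\gamma(t)q_{j,t-1}(\theta)$, it rounds its belief up to
\[
q_{j,t}(\theta)=w\lceil\mu_{j,t}(\theta)/w\rceil,\qquad w=2^{-B(\theta)}q_{j,t-1}(\theta),
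\]
and announces the integer $\lceil\mu_{j,t}(\theta)/w\rceil$. Otherwise, it sets $q_{j,t}(\theta)=q_{j,t-1}(\theta)$. Updates \eqref{eq:bayes} and \eqref{eq:update} are kept, and \eqref{eq:bar} becomes
\begin{equation}
\bar\mu_{i,t}(\theta)=\min\Big\{\bar\mu_{i,t-1}(\theta),\,\mu_{i,t}(\theta),\,\min_{j\in\mathcal{N}_i}q_{j,t}(\theta)\Big\}.
\label{eq:qbar}
\end{equation}
The choice $\tau=1$, $\gamma\equiv1$ gives \cite[Algorithm 2]{source}. In that case the next result, proved in Appendix \ref{app:quant}, is \cite[Theorem 3]{source}.

\begin{theorem}
\label{thm:quant}
Let $\mathcal{G}$ be connected, and let Assumption \ref{assump:id} and \eqref{eq:gamma} hold. For $\theta\neq\theta^\star$, put
\[
H(\theta)=\min\Big\{\frac{B(\theta)\log2}{\tau},\ \max_{v\in\mathcal{V}}K_v(\theta^\star,\theta)\Big\}.
\]
Under the quantized rule, every agent $i$ almost surely satisfies $\mu_{i,t}(\theta^\star)\to1$ and, for every $\theta\neq\theta^\star$,
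\[
\liminf_{t\to\infty}-\frac{\log\mu_{i,t}(\theta)}{t}\geq H(\theta).
\]
\end{theorem}

\begin{remark}
\label{rem:misprint}
The arXiv statement of \cite[Theorem 4]{source} has $B(\theta)^{1/\tau}$ where we have $B(\theta)/\tau$. This appears to be a misprint, since the proof given there works with $2^{-B(\theta)/\tau}$. Appendix \ref{app:quant} shows that the term $B(\theta)/\tau$ cannot be increased.
\end{remark}

\section{Conclusion}
Read backward in time, the event-triggered min-rule passes each Bayesian belief along the network with a delay of one round per hop and a sub-exponential loss. This gives a short proof of the main theorem of \cite{source} and identifies the exact learning rate. Since the underlying inequality holds at finite times, it may also be useful for studying transient behavior.

\appendices
\section{Proof of Theorem \ref{thm:main}}
\label{app:main}
The first lemma contains all the probability we need.

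\begin{lemma}
\label{lem:prob}
Almost surely:
\begin{itemize}
\item[(i)] $-\log\pi_{v,t}(\theta)=K_v(\theta^\star,\theta)\,t+o(t)$ for all $v$ and $\theta$;
\item[(ii)] there is an $\eta>0$, depending on the sample path, such that $\eta\leq Z_{i,t}\leq1$ for all $i$ and all $t\geq1$.
\end{itemize}
\end{lemma}
\begin{proof}
By \eqref{eq:bayes}, the logarithm of $\pi_{v,t}(\theta)/\pi_{v,t}(\theta^\star)$ has bounded i.i.d.\ increments of mean $-K_v(\theta^\star,\theta)$. By the strong law, it equals $-K_v(\theta^\star,\theta)t+o(t)$ almost surely. The ratio thus tends to zero if $K_v(\theta^\star,\theta)>0$, and it is constant otherwise. Summing over $\theta$ shows that $1/\pi_{v,t}(\theta^\star)$ is bounded, and (i) follows.

Choose $\eta>0$ below every $\pi_{i,t}(\theta^\star)$ and every $\mu_{i,0}(\theta^\star)$. We have $Z_{i,t}\leq\sum_\theta\pi_{i,t}(\theta)=1$. Hence \eqref{eq:update} and \eqref{eq:bar} only take minima and divide by numbers at most $1$, so by induction all $\mu_{i,t}(\theta^\star)$ and $\bar\mu_{i,t}(\theta^\star)$ are at least $\eta$. The $\theta^\star$-term of $Z_{i,t}$ is therefore at least $\eta$.
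\end{proof}

The second lemma is deterministic, and holds for any schedule.

\begin{lemma}
\label{lem:path}
Suppose all the $Z_{j,t}$ are at least $\eta>0$. Let $d=d(v,i)$. Whenever $\sigma^d(t)\geq1$, we have for every $\theta$
\begin{equation}
\mu_{i,t}(\theta)\leq\frac{\pi_{v,\sigma^d(t)}(\theta)}{\eta^{d+1}\gamma(t)^d}.
\label{eq:path}
\end{equation}
\end{lemma}
\begin{proof}
We drop $\theta$ from the notation. For any two neighbors $i,j$ and any $r\in\mathbb{I}$,
\[
\gamma(r)\bar\mu_{i,r}\leq\mu_{j,r}.
\]
If $j$ sends to $i$ at time $r$, this follows from \eqref{eq:bar} and $\gamma\leq1$. If not, it follows from the failure of \eqref{eq:event}, because both $\hat\mu_{ji,r}$ and $\hat\mu_{ij,r}$ have already entered the running minimum $\bar\mu_{i,r}$, one as a received message and the other as $i$'s own belief.

Take $r=\sigma(t)$ with $t\geq2$. By \eqref{eq:update}, and because $\bar\mu_{i,t}$ and $\gamma(t)$ are non-increasing in $t$,
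\[
\eta\,\mu_{i,t}\leq\bar\mu_{i,t-1}\leq\bar\mu_{i,\sigma(t)}\leq\mu_{j,\sigma(t)}/\gamma(t).
\]
Apply this along a shortest path from $i$ to $v$, at the successive times $t,\sigma(t),\ldots,\sigma^{d-1}(t)$. At each of them $\gamma$ is at least $\gamma(t)$, so $(\eta\gamma(t))^d\mu_{i,t}\leq\mu_{v,\sigma^d(t)}$. By \eqref{eq:update}, the right side is at most $\pi_{v,\sigma^d(t)}/\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix a sample path on which Lemma \ref{lem:prob} holds, a hypothesis $\theta\neq\theta^\star$, and agents $i,v$ at distance $d$. Taking logarithms in \eqref{eq:path} and using Lemma \ref{lem:prob}(i) and \eqref{eq:gamma}, we get
\begin{equation}
-\log\mu_{i,t}(\theta)\geq K_v(\theta^\star,\theta)\,\sigma^d(t)-o(t).
\label{eq:lower}
\end{equation}
Since $t_k=1+g(1)+\cdots+g(k-1)$ and $g$ is non-decreasing, $G(k-1)\leq t_k\leq1+G(k)$ for $k\geq2$. So for $t_k<t\leq t_{k+1}$,
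\[
\frac{\sigma(t)}{t}\geq\frac{t_k}{t_{k+1}}\geq\frac{G(k-1)}{1+G(k+1)}\longrightarrow\alpha,
\]
where the limit is \eqref{eq:alpha} along the points $G(k+1)$. The ratio $\sigma^d(t)/t$ is a product of $d$ ratios $\sigma(r)/r$ with $r\to\infty$, so its limit inferior is at least $\alpha^d$. Dividing \eqref{eq:lower} by $t$ and maximizing over $v$ gives \eqref{eq:rate}. The right side of \eqref{eq:rate} is positive by Assumption \ref{assump:id}. Hence the beliefs on all false hypotheses tend to $0$, and $\mu_{i,t}(\theta^\star)\to1$.
\end{proof}

\section{Proofs of Theorem \ref{thm:exact} and Corollary \ref{cor:exact}}
\label{app:exact}
\begin{proof}[Proof of Theorem \ref{thm:exact}]
The derivation of \eqref{eq:lower} used neither Assumption \ref{assump:id} nor the form of the schedule. It gives the inequality ``$\geq$'' in \eqref{eq:exact}.

For the reverse inequality, fix $\theta$ and drop it from the notation. Put $c=\min_j\mu_{j,0}\in(0,1]$ and
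\[
W_{i,t}=\min\{\pi_{v,r}:v\in\mathcal{V},\ 0\leq r\leq\sigma^{d(v,i)}(t)\}.
\]
We show by induction on $t$ that $\mu_{i,t}\geq cW_{i,t}$ for all $i$. This is clear for $t=0$. For $t\geq1$, unrolling \eqref{eq:bar} shows that $\bar\mu_{i,t-1}=\mu_{j,r}$ for some $r<t$, where either $j=i$, or $j\in\mathcal{N}_i$ and $r\leq\sigma(t)$. Since $d(v,i)\leq d(v,j)+1$, in both cases $\sigma^{d(v,j)}(r)\leq\sigma^{d(v,i)}(t)$ for every $v$. Thus $W_{j,r}\geq W_{i,t}$, and $Z_{i,t}\leq1$ gives
\[
\mu_{i,t}\geq\min\{\mu_{j,r},\pi_{i,t}\}\geq cW_{i,t}.
\]
This completes the induction. By Lemma \ref{lem:prob}(i),
\[
\max_{0\leq r\leq t}\big|\log\pi_{v,r}+K_v(\theta^\star,\theta)\,r\big|=o(t).
\]
Hence $-\log(cW_{i,t})$ equals the right side of \eqref{eq:exact}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:exact}]
As in Appendix \ref{app:main}, $\liminf_t\sigma^d(t)/t\geq\beta^d$. Along the monitoring times, $\sigma^d(t_k)/t_k=t_{k-d}/t_k\to\beta^d$ for every $d$. Substituting these two facts into \eqref{eq:exact} gives the two required inequalities.
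\end{proof}

\section{Proofs pertaining to Section \ref{sec:quant}}
\label{app:quant}
\begin{proof}[Proof of Theorem \ref{thm:quant}]
Lemma \ref{lem:prob} holds with the same proof, because each $q_{j,t}(\theta^\star)$ is either $1$ or an upward rounding of some $\mu_{j,r}(\theta^\star)$ with $r\leq t$. Fix a sample path on which it holds. Fix $\theta\neq\theta^\star$ and drop it from the notation.

Call agent $j$ \emph{fast} if $\mu_{j,t}=O(e^{-ct})$ for every $c\in(0,H)$. An agent $v$ with the largest relative entropy is fast, since $\eta\mu_{v,t}\leq\pi_{v,t}$. As $\mathcal{G}$ is connected, it suffices to show that a neighbor $i$ of a fast agent $j$ is fast. For $k\geq2$,
\[
q_{j,t_k}\leq\max\big\{2^{-B}q_{j,t_{k-1}},\ 2\mu_{j,t_k}/\gamma(t_k)\big\}.
\]
If $j$ transmits at $t_k$, this follows from $\lceil x\rceil\leq\max\{1,2x\}$. If not, then $q_{j,t_k}\leq\mu_{j,t_k}/\gamma(t_k)$.

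Fix $c\in(0,H)$. Since $j$ is fast and \eqref{eq:gamma} holds, $2e^{ct}\mu_{j,t}/\gamma(t)$ is bounded by some $C$. Since $2^{-B}e^{c\tau}\leq1$, the numbers $x_k=e^{ct_k}q_{j,t_k}$ satisfy $x_k\leq\max\{x_{k-1},C\}$, and so are bounded. By \eqref{eq:update}, \eqref{eq:qbar}, and $t-\sigma(t)\leq\tau$,
\[
\eta\,\mu_{i,t}\leq q_{j,\sigma(t)}=O(e^{-ct}).
\]
Thus all agents are fast, which is the claimed rate. Consistency follows because $H>0$ for every false hypothesis.
\end{proof}

\begin{proof}[Proof of the claim in Remark \ref{rem:misprint}]
Each transmission shrinks $q_{j,t}(\theta)$ by a factor of at most $2^{B(\theta)}$, so $q_{j,t}(\theta)\geq2^{-B(\theta)\lceil t/\tau\rceil}$. Let $i\notin\mathcal{S}(\theta^\star,\theta)$. Then $\pi_{i,t}(\theta)$ is a constant multiple of $\pi_{i,t}(\theta^\star)\geq\eta$, so some $c>0$ lies below $\mu_{i,0}(\theta)$ and every $\pi_{i,t}(\theta)$. Since $Z_{i,t}\leq1$, induction in \eqref{eq:update} and \eqref{eq:qbar} shows that $\mu_{i,t}(\theta)$ and $\bar\mu_{i,t}(\theta)$ are at least $c\,2^{-B(\theta)\lceil t/\tau\rceil}$. Agent $i$ therefore rejects $\theta$ at a rate of at most $B(\theta)\log2/\tau$.
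\end{proof}

\begin{thebibliography}{12}
\bibitem{jad} A. Jadbabaie, P. Molavi, A. Sandroni, and A. Tahbaz-Salehi, ``Non-Bayesian social learning,'' \emph{Games and Economic Behavior}, vol. 76, 2012.
\bibitem{shahin} S. Shahrampour, A. Rakhlin, and A. Jadbabaie, ``Distributed detection: Finite-time analysis and impact of network topology,'' arXiv:1409.8606.
\bibitem{nedic} A. Nedi\'c, A. Olshevsky, and C. A. Uribe, ``Fast convergence rates for distributed non-Bayesian learning,'' arXiv:1508.05161.
\bibitem{lalitha} A. Lalitha, T. Javidi, and A. Sarwate, ``Social learning and distributed hypothesis testing,'' arXiv:1410.4307.
\bibitem{acc} A. Mitra, J. A. Richards, and S. Sundaram, ``A new approach for distributed hypothesis testing with extensions to Byzantine-resilience,'' arXiv:1903.05817.
\bibitem{minrule} A. Mitra, J. A. Richards, and S. Sundaram, ``A new approach to distributed hypothesis testing and non-Bayesian learning: Improved learning rate and Byzantine-resilience,'' arXiv:1907.03588.
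\bibitem{source} A. Mitra, J. A. Richards, S. Bagchi, and S. Sundaram, ``Distributed inference with sparse and quantized communication,'' \emph{IEEE Transactions on Signal Processing}, 2021, doi:10.1109/TSP.2021.3089824. Numbering refers to arXiv:2004.01302.
\bibitem{timetrig} A. Mitra, J. A. Richards, and S. Sundaram, ``A communication-efficient algorithm for exponentially fast non-Bayesian learning in networks,'' arXiv:1909.01505.
\bibitem{lynch} N. A. Lynch, \emph{Distributed Algorithms}. Morgan Kaufmann, 1996.
\bibitem{finite} S. Sundaram and A. Mitra, ``Distributed hypothesis testing and social learning in finite time with a finite amount of communication,'' arXiv:2004.01306.
\bibitem{toghani} M. T. Toghani and C. A. Uribe, ``Communication-efficient distributed cooperative learning with compressed beliefs,'' arXiv:2102.07767.
\bibitem{oukaci} S. Oukaci, P. Rodr\'iguez Farr\'es, and J. Cerquides, ``Non-Bayesian social learning with heterogeneous and time-varying aggregation rules,'' arXiv:2610.13611.
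\end{thebibliography}
\end{document}
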